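# OPTIMISTIC CLOSURE CANNOT BE PROJECTED AWAY: AN EXPONENTIAL LOWER BOUND FOR KERNEL RL WITH TWO ACTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

In episodic reinforcement learning with conditional mean embeddings, optimistic closure yields an efficient no-regret algorithm that evaluates kernels only at visited states. Whether closure can be relaxed at no cost has been an open question, and it was recently proposed that realizability of the optimal value function, combined with a projection step, is enough. We prove that no algorithm achieves this. We construct MDPs with **two actions** whose horizon, embedding norm, optimal-value norm and state-action kernel rank are polynomial in $n$. On these MDPs every learner has linear regret until it has used $2^n/\mathrm{poly}(n)$ episodes or state queries. The learner may know both kernels, the rewards, and the embedding to $n$ bits of precision. It may also query arbitrary states, call a simulator, and compute without limit. Since $\sqrt T$ regret is attainable once the whole state space has been inspected, the result is an unconditional gap between statistical and query complexity. With $n$ actions, the same failure occurs for Gaussian kernels on a grid world.

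## 1 Introduction

Kernel methods are attractive in reinforcement learning (RL) because they never enumerate the state space. Their regret guarantees usually rest on one of two assumptions: (i) the Bellman image of every bounded function lies in a state-action RKHS (Yang et al., 2020); or (ii) the transitions have a bounded conditional mean embedding (CME), and every optimistic value function lies in a fixed ball of a state RKHS (Chowdhury & Oliveira, 2023). The last condition is *optimistic closure*. Chowdhury & Oliveira ask whether it can be relaxed without losing computational or statistical efficiency, and Vakili (2024) also proposes relaxing it.

Anonymous (n.d.) suggests the weakest natural replacement: keep the bounded embedding, and require only the *optimal* value function to lie in the ball. Their algorithm, KOVI-Proj, projects each optimistic value function onto the ball by solving a convex program over a set of anchor states. Their Theorem 5.1 states a regret bound of order $\gamma(HT)\sqrt T$, up to factors polynomial in the horizon and the norm bounds. Here $\gamma$ is the information gain of the state-action kernel.

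We show that no choice of projection, bonus or planner gives such a guarantee. The proof rests on an elementary identity. For $u,v\in\{\pm1\}^n$, write $u\in C_j(v)$ if the first coordinate in which $u$ and $v$ differ is $j$. Then

$$\sum_{j=1}^n \mathbb 1\{u\in C_j(v)\}\;=\;1-\mathbb 1\{u=v\}.$$

Each summand is the positive part of an affine function of $u$, so it can be the value of a choice between two actions. Each is also an inner product of short vectors in a large Hilbert space, so it fits in a small RKHS ball. When the environment draws $j$ at random, the high-dimensional parts can be made to cancel, and the embedding has low rank. We use this to make a wrong hypothesis $u$ satisfy the Bellman equation everywhere except at states with $v=u$. A learner must then refute hypotheses one at a time.

The contributions are as follows.

(1) **An exponential lower bound with two actions.** Under a bounded embedding and exact realizability, with all parameters polynomial in $n$ and $\gamma(T)\le\mathrm{poly}(n)\log(1+T)$, every learner has worst-case regret

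$$\mathbb E\,R(T)\;\ge\;T/100$$

as long as its episodes and state queries number at most $2^n/\mathrm{poly}(n)$ (Theorem 5.1). The closest earlier lower bounds need a growing number of actions (Weisz et al., 2022) or a complexity assumption (Kane et al., 2022).

(2) **Estimation is not the obstacle.** The bound holds when the embedding is known in advance up to error $2^{-n}$. No sharper confidence bound can avoid it.

(3) **The size of the state kernel matters.** With two actions and a state kernel of rank $p$, a number of queries polynomial in $p$ suffices (Weisz et al., 2021b). Our bound is linear in $p$ up to logarithmic factors. So the rank cannot be replaced by an RKHS norm, even when the embedding has low rank.

(4) **Gaussian kernels.** With $n$ actions, the failure already occurs on a hypercube grid world in which both kernels are Gaussian (Theorem 7.1).

## 2 Problem setup and assumptions

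An episodic MDP $M$ has state space $\mathcal S$, a finite action set $\mathcal A$, horizon $H$, transitions $P_h$, known rewards $r_h\in[0,1]$ and a fixed initial state $s_1$. We write $z=(s,a)$, and $V^*(M):=V_1^*(s_1)$. The regret over $T$ episodes is $R(T)=\sum_{t\le T}\big(V_1^*(s_1)-V_1^{\pi_t}(s_1)\big)$. Its expectation equals $T\,V^*(M)$ minus the expected total reward.

**RKHS structure.** The state-action kernel is $k(z,z')=\langle\phi(z),\phi(z')\rangle$ and the state kernel is $\ell(s,s')=\langle\psi(s),\psi(s')\rangle$, where $\|\phi\|,\|\psi\|\le1$. The information gain of $k$ is

$$\gamma(T):=\max_{z_1,\dots,z_T}\tfrac12\log\det\big(I+[k(z_i,z_j)]_{i,j}\big).$$

Both assumptions below are those of Anonymous (n.d.).

**Assumption 2.1 (Restricted Bellman embedding).** *For each $h$ there is a linear operator $\Theta_h$ with $\|\Theta_h\|_{\rm HS}\le U$ such that*

$$\mu_h(z):=\mathbb E_{s'\sim P_h(\cdot|z)}[\psi(s')]=\Theta_h\phi(z)\qquad\text{for all }z\in\mathcal S\times\mathcal A.$$

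Equivalently, $\|\mu_h\|_{\mathcal H_k\otimes\mathcal H_\ell}\le U$. This norm is also the Hilbert–Schmidt norm of $V\mapsto P_hV$ as a map from $\mathcal H_\ell$ to $\mathcal H_k$.

**Assumption 2.2 (Realizability).** *For each $h$ there is $w_h$ with $\|w_h\|\le B$ and $V_h^*(s)=\langle w_h,\psi(s)\rangle$ for all $s\in\mathcal S$.*

**Access model.** The states lie in an ambient set $\mathcal X\supseteq\mathcal S$, on which the kernels and rewards are defined. The learner knows $\mathcal X,k,\ell,r,H,U,B$. It may randomize, and its computation is unlimited.

Besides playing episodes, the learner may at any time *probe* a triple $(h,x,a)$ with $x\in\mathcal X$. It is told whether $x\in\mathcal S$. If so, it also receives a fresh sample from $P_h(\cdot|x,a)$. We write $J$ for the maximal number of probes.

An algorithm that works with kernel values at visited states has $J=0$. This includes CME-RL (Chowdhury & Oliveira, 2023) and KOVI-Proj with visited states as anchors. Probes allow further anchors, chosen adaptively and anywhere.

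If all of $\mathcal S$ is available, the problem is statistically easy. The next statement is a routine use of global optimism (Zanette et al., 2020; Du et al., 2021). We include it for comparison and prove it in Appendix A.

**Proposition 2.3 (Regret with a listed state space).** *Let $\mathcal S$ be finite and given to the learner. Under Assumptions 2.1 and 2.2, there is a learner that uses no simulator and satisfies*

$$\mathbb E\,R(T)\le 4HB\Big(U+\sqrt{8\gamma(T)+2\log(HT)}\Big)\sqrt{T\gamma(T)}+H.$$

## 3 An indistinguishability bound for all learners

Both of our lower bounds use the following standard argument. A *call* is a probe, a transition within an episode, or the request for an initial state. A transition is answered like a probe at the current state.

**Lemma 3.1 (Hidden vertex).** *Let $M_0$ and $M_u$, $u\in\{\pm1\}^n$, be MDPs with the same ambient set, actions, rewards and horizon $H\ge6$. Suppose that for each call, and all but at most two values of $u$, the laws of the answer under $M_u$ and $M_0$ are within $2^{-n}$ in total variation. If $T+J\le 2^n/(500H^2)$, then every learner satisfies*

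$$2^{-n}\sum_u\mathbb E_{M_u}R(T)\;\ge\;T\Big(2^{-n}\sum_uV^*(M_u)-V^*(M_0)-0.007\Big).$$

*Proof.* For a call $c$, let $\delta_u(c)$ be the total variation distance between the two laws of the answer. By hypothesis, $2^{-n}\sum_u\delta_u(c)\le3\cdot2^{-n}$.

Run the learner on $M_0$ and on $M_u$ with the same internal randomness, and couple the answers maximally while the runs agree. The runs separate with probability at most $\mathbb E_{M_0}\sum_c\delta_u(c)$, where the sum is over the calls made on $M_0$. The law of these calls does not depend on $u$, and there are at most $(H+1)T+J$ of them. Averaged over $u$, the separation probability is therefore at most $3(H+1)/(500H^2)$.

The total reward lies in $[0,HT]$, and under $M_0$ its expectation is at most $T\,V^*(M_0)$. So its expectation under $M_u$, averaged over $u$, is at most

$$T\,V^*(M_0)+\frac{3(H+1)}{500H}\,T\;\le\;T\,V^*(M_0)+0.007\,T.\qquad\square$$

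## 4 Construction: a hard family with two actions

Fix $n\ge3$, let $\mathcal A=\{-1,+1\}$, and set

$$N=13n,\qquad \varepsilon=\frac1{24n},\qquad \eta=\frac{\varepsilon}{n+1},\qquad H=900n^4+2.$$

For $v\in\{\pm1\}^n$, let $y_i^v(u)=\mathbb 1\{u_i\ne v_i\}$ and $D_v=\sum_iy_i^v$. These are affine functions of $u$. Put $C_{n+1}(v)=\{v\}$, so that $C_1(v),\dots,C_{n+1}(v)$ partition the cube.

A function on the cube is *$c$-Lipschitz* if flipping one coordinate changes it by at most $c$. We write $\bar L$ for the mean of a function $L$ over the cube.

**The tree.** The states are the nodes of a tree that does not depend on the hidden vertex $u$. Each node $s$ carries a *claim* $F_s$, a polynomial of degree at most two on the cube. The number $F_s(u)$ will essentially be the optimal value of $s$ in $M_u$.

A *position* is a node labelled by a tuple $W=(b,\lambda,v,L)$, where $b\in\mathbb R$, $\lambda>0$, $v$ is a vertex and $L$ is affine. Its claim is

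$$F_W=b+\lambda L^2.$$

The root $s_1$ is the position $\big(\tfrac12,\ \tfrac1{4N^2},\ \mathbf 1,\ N-D_{\mathbf 1}\big)$. The tree grows by three rules.

1. **Draw.** A position $W$ with $\bar L>2n$ has $n+1$ children, the *offers* $(W,1),\dots,(W,n+1)$. Each has claim $F_W$. Either action leads to a uniformly random offer.

2. **Pass or take.** Let $b'=b-n\lambda\eta^2$. For $j\le n$, let $v^{(j)}$ be $v$ with coordinate $j$ flipped. Define the positions
$$W^0=(b',\lambda,v,L-\eta),\qquad W^j=(b',\lambda,v^{(j)},L^j),$$
$$L^j=L+n\eta-2(1-y_j^v)-\varepsilon\sum_{i<j}y_i^v.\tag{1}$$
At an offer $(W,j)$ with $j\le n$, action $-1$ (*pass*) leads to $W^0$, and action $+1$ (*take*) leads to $W^j$. At the *last offer* $(W,n+1)$, both actions pass.

3. **Declare.** A position $W$ with $\bar L\le2n$ starts $n$ deterministic steps, in which the actions spell out a vertex $x$. After $i$ of these steps the claim is
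$$u\mapsto F_W(x_1,\dots,x_i,u_{i+1},\dots,u_n)+\frac\lambda2\Big[\Big(N-\sum_{t\le i}\mathbb 1\{u_t\ne x_t\}\Big)^2-N^2\Big].\tag{2}$$
For $i=0$ this is $F_W$. The node reached after $n$ steps is the position $\big(F_W(x)-\tfrac{\lambda}{2}N^2,\ \tfrac\lambda2,\ x,\ N-D_x\big)$, whose claim agrees with (2). This position starts a new *round*.

**The MDPs.** For $h\le H-1$, layer $\mathcal X_h$ consists of the nodes at depth $h-1$. Each last offer appears in two copies, one *lit* and one *dark*, with the same child. Layer $\mathcal X_H$ consists of two states, *win* and *lose*, with claims $1$ and $0$. Let $\mathcal X=\bigcup_h\mathcal X_h$. Define

$$\Delta_W:=\lambda\big[(L+n\eta)^2-(L-\eta)^2\big]=\lambda\varepsilon\big(2L+(n-1)\eta\big)=(n+1)\big(F_W-F_{W^0}\big).\tag{3}$$

A lit offer $(W,n+1)$ in layer $h\le H-2$ pays $\Delta_W(v)$ at step $h$. The state *win* pays $1$ at step $H$. All other rewards are zero.

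The MDP $M_u$ depends on $u$ in two ways only.

- Its state space $\mathcal S_u$ contains the lit copy of a last offer if $v=u$, and the dark copy otherwise. It contains all other points of $\mathcal X$. A draw leads to the copy that lies in $\mathcal S_u$.
- At step $H-1$, a state $s\in\mathcal X_{H-1}$ moves to *win* with probability $F_s(u)$, and otherwise to *lose*.

At a step $h\le H-2$, states in $\mathcal X_h$ follow rules 1–3. At any step $h$, states outside $\mathcal X_h$ move to *lose*, as do all states at step $H$.

Informally, an agent who knows $u$ takes the offers that correct the first wrong coordinate of $v$. It reaches $v=u$ and collects the rewards there. For every agent, each move lowers $\bar L$, so $L^2$ becomes flatter over a round. The declaration then replaces it by a fresh quadratic at half the scale. After $n$ rounds the claim hardly depends on $u$.

The first lemma makes this precise and shows that the probabilities and rewards above lie in $[0,1]$.

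**Lemma 4.1 (Invariants).**

*(a) At every position, $L$ is $2$-Lipschitz, $|L-\bar L|\le n$ and $0\le L\le14n$. In particular, $0\le\Delta_W\le1$.*

*(b) Every claim takes values in $[0,1]$.*

*(c) For $s\in\mathcal X_{H-1}$, we have $\max F_s-\min F_s\le2^{-n}$.*

*Proof.* (a) A round starts with $L=N-D_v$, so $\bar L=N-n/2$. A pass lowers $\bar L$ by $\eta$. A take lowers it by $1-n\eta+\varepsilon(j-1)/2$, which lies in $[\frac12,2]$. Moves are made only when $\bar L>2n$, so $n\le\bar L\le13n$ at every position. A round therefore has at most $12n/\eta$ moves, of which at most $24n$ are takes.

Since $D_{v^{(j)}}=D_v+1-2y_j^v$, equation (1) gives

$$L^j+D_{v^{(j)}}=L+D_v+n\eta-1-\varepsilon\sum_{i<j}y_i^v.$$

The function $L+D_v$ is constant at the start of a round. Its Lipschitz constant is unchanged by a pass and grows by at most $\varepsilon$ with each take. So it is $1$-Lipschitz throughout, because $24n\varepsilon=1$. Hence $L$ is $2$-Lipschitz.

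Thus $L=\bar L+\sum_ia_iu_i$ with $|a_i|\le1$, which gives the bounds on $L$. The bound on $\Delta_W$ follows from (3) and $\lambda\le1/(4N^2)$.

(b) Number the rounds from $0$. In round $m$ we have $\lambda N^2=\kappa_m:=2^{-m-2}$. Let $b_m$ be the value of $b$ at the start of that round. The moves of the round lower $b$ by at most

$$(12n/\eta)\,n\lambda\eta^2\le\lambda/2\le\kappa_m/2.$$

By (a), $0\le\lambda L^2\le2\kappa_m$. So the claims of positions and offers lie in $[b_m-\kappa_m/2,\ b_m+2\kappa_m]$.

When the declaration starts, $L\le3n$. Then $\lambda L^2\le\kappa_m/2$, and so $|F_W-b_m|\le\kappa_m/2$. The second term of (2) lies in $[-\kappa_m/2,0]$. It follows that all claims of round $m$ take values in

$$[\,b_m-\kappa_m,\ b_m+2\kappa_m\,],\tag{4}$$

and that $b_m-\kappa_m\le b_{m+1}\le b_m$. Since $b_0=\frac12=\sum_m\kappa_m$ and $2\kappa_m\le\frac12$, the interval (4) is contained in $[0,1]$.

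(c) Each move takes two steps. A round therefore lasts at most $24n/\eta+n=576n^2(n+1)+n\le900n^3$ steps. A node at depth $H-2=900n^4$ thus belongs to a round $m\ge n$. For such $m$, the interval (4) has length $3\kappa_m\le2^{-n}$. $\square$

**Lemma 4.2 (Optimal values).** *In $M_u$, the function $V_h^*$ vanishes outside $\mathcal X_h$. For $s\in\mathcal S_u\cap\mathcal X_h$,*

$$V_h^*(s)=\begin{cases}F_s(u)+\Delta_W(u)\Big(\mathbb 1\{u\in C_j(v)\}-\dfrac1{n+1}\Big)&\text{if $s$ is an offer $(W,j)$ and }h\le H-2,\\[2mm] F_s(u)&\text{otherwise.}\end{cases}$$

*Proof.* The first statement and the cases $h=H,H-1$ hold by construction. Let $h\le H-2$, and assume the formula at step $h+1$.

*Draw.* The sets $C_j(v)$ partition the cube, so the values of the $n+1$ offers average to $F_W(u)$.

*Offer $(W,j)$ with $j\le n$.* The children are positions. So the value is $\max\{F_{W^0}(u),F_{W^j}(u)\}$.

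- If $u\in C_j(v)$, then $L^j(u)=L(u)+n\eta$. Hence $F_{W^j}(u)=F_{W^0}(u)+\Delta_W(u)\ge F_{W^0}(u)$.
- If $u\notin C_j(v)$, then one of the two penalties in (1) is at least $\varepsilon=(n+1)\eta$. Together with Lemma 4.1(a), this gives $0\le L^j(u)\le L(u)-\eta$. Hence $F_{W^j}(u)\le F_{W^0}(u)$.

In both cases the value is

$$F_{W^0}(u)+\Delta_W(u)\,\mathbb 1\{u\in C_j(v)\}.\tag{5}$$

By (3), this is the stated formula.

*Last offer.* The reward is $\Delta_W(v)\mathbb 1\{u=v\}$ and the next state is $W^0$. This gives (5) with $j=n+1$.

*Declaration.* Suppose $x_1,\dots,x_i$ have been chosen, with $e\le n-1$ disagreements with $u$. Neither child is an offer, so the value of each child is its claim at $u$. Choosing $x_{i+1}=u_{i+1}$ leaves (2) unchanged at $u$.

Consider the other choice. Since $0\le L\le3n$ and $L$ is $2$-Lipschitz, $F_W$ is $12n\lambda$-Lipschitz. So the first term of (2) rises by at most $12n\lambda$. The second term falls by

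$$\tfrac\lambda2\big(2(N-e)-1\big)\ge\lambda(N-n)=12n\lambda.$$

The maximum over the two actions is therefore the current claim at $u$. $\square$

**The kernels.** Let $d=1+n+\binom n2\le n^2$ and $\chi(u)=(\prod_{i\in I}u_i)_{|I|\le2}\in\mathbb R^d$. A polynomial $F$ of degree at most two has a coefficient vector $\widehat F$ with $F(u)=\langle\widehat F,\chi(u)\rangle$. By Parseval's identity, $\|\widehat F\|\le\|F\|_\infty$. Also $\|\chi(u)\|^2=d$.

Take orthonormal vectors $e_\tau$ indexed by the nonempty sign strings $\tau$ of length at most $n$. Let $\tau_j(v)=(v_1,\dots,v_{j-1},-v_j)$ for $j\le n$, and let $\tau_{n+1}(v)=v$. Then $u\in C_j(v)$ exactly when $\tau_j(v)$ is a prefix of $u$. Define

$$\omega(u)=\sum_{i=1}^ne_{(u_1,\dots,u_i)},\qquad \xi_j(v)=e_{\tau_j(v)}-\frac1{n+1}\sum_{i=1}^{n+1}e_{\tau_i(v)}.$$

We have $\|\omega(u)\|^2=n$ and $\|\xi_j(v)\|\le1$. Moreover,

$$\sum_{j=1}^{n+1}\xi_j(v)=0,\qquad\langle\xi_j(v),\omega(u)\rangle=\mathbb 1\{u\in C_j(v)\}-\frac1{n+1}.\tag{6}$$

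For $s\in\mathcal X_h$ with $h\le H-2$, let $F_{s,a}$ be the claim of the next state. This is well defined, because all offers of a position share one claim. Put $F_{s,a}=F_s$ in layer $H-1$, and $F_{s,a}=0$ in layer $H$. With $\mathbf e_1,\dots,\mathbf e_H$ the standard basis of $\mathbb R^H$, define for $s\in\mathcal X_h$

$$\phi(s,a)=\tfrac1{\sqrt2}\,\mathbf e_h\otimes\big(\widehat F_{s,a},\ r_h(s,a)\big),\qquad \psi(s)=\tfrac1{\sqrt2}\,\mathbf e_h\otimes\big(\widehat F_s,\ \zeta_s\big).$$

Here $\zeta_s=\widehat\Delta_W\otimes\xi_j(v)$ if $s$ is an offer $(W,j)$, lit or dark, and $\zeta_s=0$ otherwise. Neither map depends on $u$. By Lemma 4.1, both have norm at most one.

**Lemma 4.3 (The assumptions hold).** *Each $M_u$ satisfies Assumption 2.1 with $U=n$ and Assumption 2.2 with $B=n^2$.*

*Proof.* *Embedding.* Since $\psi(\textit{lose})=0$, we may let $\Theta_h$ vanish outside block $h$, and take $\Theta_H=0$.

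For $h\le H-2$, the first identity in (6) shows that $\zeta_{s'}$ has mean zero after a draw. After any other move it is zero. So we may take

$$\Theta_h\big(\mathbf e_h\otimes(x,y)\big)=\mathbf e_{h+1}\otimes(x,0).$$

At step $H-1$ the probability of *win* is $\langle\widehat F_s,\chi(u)\rangle$. So we may take

$$\Theta_{H-1}\big(\mathbf e_{H-1}\otimes(x,y)\big)=\langle x,\chi(u)\rangle\ \mathbf e_H\otimes(\widehat 1,0).$$

Both operators have Hilbert–Schmidt norm $\sqrt d\le n$.

*Realizability.* For $h\le H-2$, Lemma 4.2 and the second identity in (6) give $V_h^*=\langle w_h,\psi\rangle$ on $\mathcal S_u$, where

$$w_h=\sqrt2\ \mathbf e_h\otimes\big(\chi(u),\ \chi(u)\otimes\omega(u)\big).$$

For $h\ge H-1$, the same holds with the second component set to zero. In all cases $\|w_h\|^2\le2d(n+1)\le n^4$. $\square$

## 5 Regret analysis

**Theorem 5.1 (Linear regret without optimistic closure).** *For every $n\ge3$, the MDPs $M_u$, $u\in\{\pm1\}^n$, have two actions and horizon $H=900n^4+2$. They share their ambient set, kernels and rewards, and have the following properties.*

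*(a) Each satisfies Assumptions 2.1 and 2.2 with $U=n$ and $B=n^2$. The kernel $k$ has rank at most $2Hn^2$, so $\gamma(T)\le Hn^2\log(1+T)$.*

*(b) There are maps $\bar\mu_h$, independent of $u$, with $\|\mu_h(z)-\bar\mu_h(z)\|\le2^{-n}$ for all $h$ and all $z\in\mathcal S_u\times\mathcal A$.*

*(c) For every learner that plays $T$ episodes and makes at most $J$ probes, where $T+J\le2^n/(500H^2)$, there is a $u$ such that*

$$\mathbb E_{M_u}R(T)\ \ge\ T/100.$$

*Proof.* Part (a) follows from Lemma 4.3, since $\phi$ takes values in dimension $H(d+1)\le2Hn^2$.

For (b), let $u^\circ=-\mathbf 1$, and let $\bar\mu_h=\Theta_h\phi$ be formed with the operators of $M_{u^\circ}$. Only $\Theta_{H-1}$ depends on $u$. At that step the error is at most $|F_s(u)-F_s(u^\circ)|\le2^{-n}$, by Lemma 4.1(c).

We prove (c) in three steps.

*Reference MDP.* Let $M_0$ use the dark copy of every last offer, and let it move to *win* with probability $F_s(u^\circ)$ at step $H-1$. Up to the choice of copies, $M_0$ has the same transitions as $M_{u^\circ}$, and its rewards are no larger. By Lemma 4.2,

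$$V^*(M_0)\le F_{s_1}(u^\circ).\tag{7}$$

*Indistinguishability.* Consider a call at $x\in\mathcal X$. If $x$ is a position or an offer with vertex $v$, exclude the single value $u=v$. For every other $u$, the answer has the same law under $M_u$ and $M_0$, except at step $H-1$. There the two laws are within $2^{-n}$, by Lemma 4.1(c). So Lemma 3.1 applies.

*Value gap.* Write $D=D_{\mathbf 1}(u)$. Then

$$V^*(M_u)-F_{s_1}(u^\circ)=\frac{(N-D)^2-(N-n)^2}{4N^2}\ \ge\ \frac{2(N-n)(n-D)}{4N^2}=\frac6{169}\cdot\frac{n-D}n.\tag{8}$$

The right side has mean $3/169$ over $u$. By (7) and Lemma 3.1, the average regret is at least $(3/169-0.007)\,T\ge T/100$. $\square$

**Remark 5.2 (A fully known state space).** The bound does not depend on hiding $\mathcal S$. Merge the two copies of each last offer, give the merged state the reward $\Delta_W(v)\mathbb 1\{v=u\}$, and delete the reward coordinate of $\phi$. The state space and both kernels are now the same for all $u$. The same proofs apply when the reward is supplied as a subroutine and each evaluation counts as a probe.

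**Remark 5.3 (Characteristic kernels).** Add $2^{-n}\mathbb 1\{z=z'\}$ to $k$, and add $2^{-n}|\mathcal X\times\mathcal A|^{-1}\mathbb 1\{s=s'\}$ to $\ell$. Both kernels become strictly positive definite. The new block of $\Theta_h$ is the transition matrix scaled by $|\mathcal X\times\mathcal A|^{-1/2}$, so $U^2$ grows by at most $1$. The radius $B$ does not grow, and $\gamma(T)$ grows by at most $\frac12$ for $T\le2^n$. Part (c) is unaffected.

Giving the learner the code of its oracles does not help either, under a standard assumption. The reduction follows the pattern of Kane et al. (2022).

**Corollary 5.4 (Explicit descriptions).** *Let $c>0$. Unless $\mathsf{NP}=\mathsf{RP}$, no learner that is given polynomial-size circuits for $k$, $\ell$, $r$ and membership in $\mathcal S_u$ can run in time $\mathrm{poly}(n,T)$ and have expected regret at most $\mathrm{poly}(n)\,T^{1-c}$ on every $M_u$.*

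*Proof.* By Valiant & Vazirani (1986), it suffices to find, in randomized polynomial time, the satisfying assignment $u$ of a formula $\Phi$ that has exactly one. We also try $\Phi$ with all variables negated, so we may assume $D_{\mathbf 1}(u)\le n/2$.

Name each node by its path from the root. Labels, rewards and kernel values are then computable in polynomial time. Membership in $\mathcal S_u$ is decided by evaluating $\Phi(v)$. We can therefore simulate $M_u$ exactly, except at step $H-1$, where we use the probability $F_s(u^\circ)$. This changes the law of a polynomial-length run by at most $\mathrm{poly}(n)2^{-n}$.

Choose $T=\mathrm{poly}(n)$ so that the regret is at most $T/100$. In the simulation, the expected reward from *win* is at most $T F_{s_1}(u^\circ)$, by (7). By (8), for large $n$ the expected reward from lit offers is at least $T/200$. This reward never exceeds $HT$, so a lit offer is visited with probability at least $1/(200H)$. Its vertex is $u$. Repeating the simulation $O(H)$ times finds $u$ with constant probability. $\square$

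## 6 Discussion and comparisons

**Versus optimistic closure.** Under closure, CME-RL attains regret of order $\gamma\sqrt T$, up to logarithmic factors and factors polynomial in $H,U,B$, with no probes (Chowdhury & Oliveira, 2023). Under realizability the same rate remains statistically possible (Proposition 2.3), but it requires inspecting exponentially many states (Theorem 5.1). So closure cannot be weakened all the way to realizability without losing efficiency.

Recent positive results assume more. Hu & Simchi-Levi (2026) require the transition density to lie in the RKHS. Mhammedi et al. (2026) require linear Bellman completeness and deterministic transitions.

**Versus projection.** KOVI-Proj with visited states as anchors is a learner with $J=0$. On $M_u$, the bound stated for it is $\mathrm{poly}(n,\log T)\sqrt T$. For large $n$ this contradicts Theorem 5.1 at $T=\lfloor2^{n/2}\rfloor$.

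The gap in its proof is the optimism step, which bounds the distance from $V^*$ to the projected iterate by the approximation error of the ball. This was noted in the reviews of that paper. Our result shows that no repair is possible, including the modified backup proposed in the replies to those reviews.

**Versus finite-dimensional lower bounds.** Several of our ideas come from the study of linear value functions.

- Weisz et al. (2021a) hide a vector behind values that decay before they are paid out. They use exponentially many actions.
- Weisz et al. (2022) navigate a hypercube in rounds with polynomial values. With $d$ features and $\Theta(\min\{d^{1/4},H^{1/2}\})$ actions, they obtain a query lower bound exponential in the number of actions.
- Kane et al. (2022) use a polynomial in elapsed time plus distance, which is the origin of our $L^2$. They and Liu et al. (2023) prove hardness with a constant number of actions, under complexity assumptions.

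No construction with low-dimensional state features can give Theorem 5.1. When $V^*$ is linear in $p$ features, TensorPlan is $\epsilon$-optimal with $\mathrm{poly}((pH/\epsilon)^{|\mathcal A|},B)$ simulator calls (Weisz et al., 2021b). The new ingredient here is the random offer together with the features (6). It gives $V^*$ exponential rank and small norm, while the embedding keeps polynomial rank.

**The role of the state kernel.** Our $\ell$ has rank $p\le Hn^22^{n+1}$, so the lower bound on $T+J$ is $p/\mathrm{poly}(n)$. Together with TensorPlan, this shows that for a fixed number of actions, a polynomial dependence on the rank of $\ell$ is both necessary and sufficient. A confidence bound over the Hilbert ball removes this rank from the estimation error, but it cannot remove it from the number of states examined.

**Limitations.** In terms of the horizon our bound is $2^{\Omega(H^{1/4})}$, and we do not know the best exponent. The two-action theorem uses a purpose-built state kernel. The next section uses standard kernels, at the price of more actions. Neither result excludes efficient learning on state spaces of fixed dimension.

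## 7 GridWorld with Gaussian kernels

The experiments of Anonymous (n.d.) use a Gaussian state kernel, and a Gaussian kernel times $\mathbb 1\{a=a'\}$ on state-action pairs. We show that this choice also fails, on a shortest-path problem.

**Environment.** Fix integers $n\ge3$ and $c\ge1$. Set

$$\nu=n+1,\qquad p=\nu^{-c-2},\qquad q=\nu p,\qquad\theta=1-2p,\qquad H=n/p+2.$$

A state is a point $s=(s_0,v)\in\{\pm1\}\times\{\pm1\}^n$, and the initial state is $(-1,\mathbf 1)$. There are $n$ actions. As before, each point has a lit and a dark copy, and $M_u$ uses the lit copy exactly when $v=u$. Equivalently, the cube is known and the reward is supplied as a subroutine.

- At a step $h\le H-2$, action $a$ flips $v_a$. A lit state pays $\theta^{h-1}(1-\theta^2)$, and a dark state pays nothing.
- At step $H-1$ there is no reward. The next state is $x^+=(1,\mathbf 1)$ with probability $\theta^{H-2+D_v(u)}$, and $x^-=(-1,\mathbf 1)$ otherwise.
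- At step $H$ the reward is $\mathbb 1\{s_0=1\}$ and the state is unchanged.

**Kernels.** For $0<t<\frac12$, let $g_t(s,s')=(1-2t)^{\|s-s'\|^2/4}$. This is a Gaussian kernel on $\mathbb R^\nu$. Take $\ell=g_p$ and $k((s,a),(s',a'))=g_q(s,s')\mathbb 1\{a=a'\}$. Neither kernel distinguishes lit from dark.

**Theorem 7.1 (Gaussian kernels).** *Each of these MDPs satisfies Assumptions 2.1 and 2.2 with $U=12\sqrt n$ and $B=p^{-1/2}$, and $\gamma(T)\le nT^{1/c}\log(1+T)+\frac12$. If $T+J\le2^n/(500H^2)$, then every learner has $\mathbb E\,R(T)\ge0.8\,T$ on one of them.*

*Proof.* *Values.* We claim that $V_h^*(s)=\theta^{h-1+D_v(u)}$ for $h\le H-1$. This is immediate for $h=H-1$. For smaller $h$ and $v\ne u$, the best flip lowers the distance by one. For $v=u$, the value is $\theta^{h-1}(1-\theta^2)+\theta^{h+1}=\theta^{h-1}$.

*Realizability.* Let $\chi_I(s)=\prod_{i\in I}s_i$ and $\pi_t(I)=t^{|I|}(1-t)^{\nu-|I|}$. On the cube,

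$$g_t(s,s')=\prod_i(1-t+ts_is_i')=\sum_I\pi_t(I)\chi_I(s)\chi_I(s').$$

Hence $\|f\|_{g_t}^2=\sum_I\widehat f(I)^2/\pi_t(I)$. Using $\theta^{D_v(u)}=\prod_{i\le n}(1-p+pu_iv_i)$, we obtain

$$\|1\|_{g_p}^2=(1-p)^{-\nu}\le2,\qquad\|V_h^*\|_{g_p}^2\le\frac1{1-p}\le2\quad(h<H).$$

Finally $V_H^*=(1+s_0)/2$, so $\|V_H^*\|^2_{g_p}\le\frac14(2+2/p)\le1/p$.

*Embedding.* The inclusion of $\mathcal H_{g_p}$ into $\mathcal H_{g_q}$ has squared Hilbert–Schmidt norm

$$\sum_I\frac{\pi_p(I)}{\pi_q(I)}=\Big(\frac{1-p}{1-q}+\frac pq\Big)^\nu\le\Big(1+\frac2\nu\Big)^\nu\le e^2.$$

At a step $h\ne H-1$, each action maps $\chi_I$ to $\pm\chi_I$. So $\|P_h\|_{\rm HS}^2\le ne^2$.

At step $H-1$ we have $\mu_{H-1}(s,a)=\psi(x^-)+V_{H-1}^*(s)\big(\psi(x^+)-\psi(x^-)\big)$. Its norm is at most

$$e\sqrt n\,\big(\|1\|_{g_p}+2\|V^*_{H-1}\|_{g_p}\big)\le12\sqrt n.$$

*Information gain.* Let $j=\lfloor\log T/(c\log\nu)\rfloor$. Split a Gram matrix of $k$ as $K_1+K_2$, where $K_1$ collects the terms with $|I|\le j$. The rank of $K_1$ is at most $2n\nu^j\le2nT^{1/c}$. The diagonal entries of $K_2$ equal

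$$\Pr(\mathrm{Bin}(\nu,q)>j)\le(\nu q)^{j+1}\le1/T.$$

The bound on $\gamma(T)$ follows from $\log\det(I+K_1+K_2)\le\log\det(I+K_1)+\operatorname{tr}K_2$.

*Regret.* Let $M_0$ have only dark states, and let it always move to $x^-$ at step $H-1$. Then $V^*(M_0)=0$. For each call, exclude the current vertex and the next vertex as values of $u$. For all other $u$, the laws of the answer are within $\theta^{H-2}\le2^{-n}$. Also $V^*(M_u)\ge\theta^n\ge1-2np\ge7/8$. Lemma 3.1 completes the proof. $\square$

For $c=4$, a guarantee of order $\gamma\sqrt T$ would give regret $\mathrm{poly}(n,\log T)\,T^{3/4}$ here. The true worst-case regret is linear until $T$ is exponential in $n$.

## References

Anonymous. On kernel RL without optimistic closure. Submission under double-blind review, with replies to reviewers, n.d.

S. R. Chowdhury and R. Oliveira. Value function approximations via kernel embeddings for no-regret reinforcement learning. *ACML*, 2023. arXiv:2011.07881.

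V. Dani, T. Hayes, and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, and R. Wang. Bilinear classes: A structural framework for provable generalization in RL. *ICML*, 2021.

H. Hu and D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.

D. Kane, S. Liu, S. Lovett, and G. Mahajan. Computational-statistical gap in reinforcement learning. *COLT*, 2022.

S. Liu, G. Mahajan, D. Kane, S. Lovett, G. Weisz, and C. Szepesvári. Exponential hardness of reinforcement learning with linear function approximation. *COLT*, 2023.

Z. Mhammedi, A. Rakhlin, and N. Okolo. End-to-end efficient RL for linear Bellman complete MDPs with deterministic transitions. arXiv:2603.23461, 2026.

S. Vakili. Open problem: Order optimal regret bounds for kernel-based reinforcement learning. *COLT*, 2024. arXiv:2406.15250.

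L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.

G. Weisz, P. Amortila, and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021a.

G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang, and C. Szepesvári. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. *COLT*, 2021b.

G. Weisz, C. Szepesvári, and A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*, 2022.

Z. Yang, C. Jin, Z. Wang, M. Wang, and M. I. Jordan. On function approximation in reinforcement learning: Optimism in the face of large state spaces. arXiv:2011.04622, 2020.

A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. Learning near optimal policies with low inherent Bellman error. *ICML*, 2020.

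## A Proof of Proposition 2.3

**Step 1: Concentration.** We use the potential argument of Dani et al. (2008); compare Theorem 1 of Chowdhury & Oliveira (2023). Fix $h$. Let $\phi_t$ be the feature used at step $h$ of episode $t$, and let $s_t'$ be the next state. Put

$$\epsilon_t=\psi(s_t')-\Theta_h\phi_t,\qquad\Lambda_t=I+\sum_{i\le t}\phi_i\phi_i^\top,\qquad S_t=\sum_{i\le t}\epsilon_i\phi_i^\top.$$

Let $Z_t=\|S_t\Lambda_t^{-1/2}\|_{\rm HS}^2$ and $g_t=S_{t-1}\Lambda_t^{-1}\phi_t$. The Sherman–Morrison formula gives $\Lambda_{t-1}^{-1}-\Lambda_t^{-1}\succeq\Lambda_t^{-1}\phi_t\phi_t^\top\Lambda_t^{-1}$. Since $\|\epsilon_t\|\le2$,

$$Z_t\le Z_{t-1}+2\langle\epsilon_t,g_t\rangle-\|g_t\|^2+4\|\phi_t\|^2_{\Lambda_t^{-1}}.$$

By Hoeffding's lemma, $\exp\sum_{i\le t}\big(\langle\epsilon_i,g_i\rangle-\tfrac12\|g_i\|^2\big)$ is a supermartingale. Also $\sum_{t\le T}\|\phi_t\|^2_{\Lambda_t^{-1}}\le\log\det\Lambda_T\le2\gamma(T)$. Apply Ville's inequality and a union bound over $h$. With probability at least $1-1/T$, we have $Z_t\le8\gamma(T)+2\log(HT)$ for all $h$ and all $t\le T$.

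The ridge estimate $\widehat\Theta_h=\big(\sum_{i\le t}\psi(s_i')\phi_i^\top\big)\Lambda_t^{-1}$ satisfies $\widehat\Theta_h-\Theta_h=(S_t-\Theta_h)\Lambda_t^{-1}$. So on this event,

$$\|(\widehat\Theta_h-\Theta_h)\Lambda_t^{1/2}\|_{\rm op}\le\beta:=U+\sqrt{8\gamma(T)+2\log(HT)}.\tag{9}$$

**Step 2: Global optimism.** At the start of an episode, write $\Lambda^{(h)}$ for the current matrix at step $h$. Consider all $(w_h,\vartheta_h)_{h\le H}$, with $w_{H+1}=0$, such that

$$\|w_h\|\le B,\qquad\|\vartheta_h-\widehat\Theta_h^\top w_{h+1}\|_{\Lambda^{(h)}}\le B\beta,$$

$$\langle w_h,\psi(s)\rangle=\max_a\big[r_h(s,a)+\langle\vartheta_h,\phi(s,a)\rangle\big]\quad\text{for every }s\in\mathcal S.$$

The last constraint is the only place where the list $\mathcal S$ is used. Choose a feasible point that maximizes $\langle w_1,\psi(s_1)\rangle$, and act greedily with respect to $r_h+\langle\vartheta_h,\phi\rangle$. If no point is feasible, act arbitrarily.

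**Step 3: Regret.** Suppose (9) holds at the start of the episode. Then the true vectors $w_h$, with $\vartheta_h=\Theta_h^\top w_{h+1}$, are feasible. Telescoping along the episode gives, for the chosen point,

$$V_1^*(s_1)-V_1^{\pi_t}(s_1)\le\mathbb E_{\pi_t}\sum_h\langle\vartheta_h-\Theta_h^\top w_{h+1},\phi(z_h)\rangle\le2B\beta\ \mathbb E_{\pi_t}\sum_h\|\phi(z_h)\|_{(\Lambda^{(h)})^{-1}}.$$

For each $h$, Cauchy–Schwarz and the inequality $x\le2\log(1+x)$ on $[0,1]$ give $\sum_t\|\phi_t\|_{\Lambda_{t-1}^{-1}}\le2\sqrt{T\gamma(T)}$. Summing over $h$ yields $4HB\beta\sqrt{T\gamma(T)}$. The episodes in which (9) fails contribute at most $H$ in expectation. $\square$
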